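# A Cube-Root Threshold for Less Conservative Scheduling of Ordered Balanced Transactional Memory Workloads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma and Busch showed that a balanced batch of transactions of similar lengths on $s$ shared resources can be scheduled in polynomial time with competitive ratio $O(\sqrt s)$, and that improving the exponent is intractable. Their schedulers and their optimum are *conservative*: conflicting transactions never both overlap and commit. They asked whether less conservative schedulers can do better.

We answer this question for transactions that are known sequences of unit steps and access each resource at most once. If all transactions access resources in a common order, we give a serializable scheduler that is $O(s^{1/3})$-competitive against the conservative optimum on balanced workloads. Our main result is that the exponent $1/3$ is optimal for polynomial-time schedulers unless $\mathsf P=\mathsf{NP}$. Without a common order, the optimal exponent remains $1/2$ under the same assumption.

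For balancing ratio $\beta$, the two thresholds are $\min\{(s/\beta)^{1/3},\sqrt s\}$ and $\sqrt{s/\beta}$, up to a factor $s^\epsilon$. The cube-root lower bound uses a sparse graph product that preserves colorability and, when the base graph has no large independent set, has a long increasing path inside every large vertex set.

## 1 Introduction

Transactional memory lets a thread group its reads and writes into a transaction that appears to execute atomically. Two transactions conflict if they access a common resource and at least one of them writes it. A scheduler decides how conflicting transactions proceed. Its *makespan* is the time until all transactions commit, and its *competitive ratio* compares this time with an optimal off-line schedule.

Sharma and Busch [14] related the competitive ratio to the *balancing ratio* $\beta$, the smallest fraction of writes among the accesses of a writing transaction. Their algorithm Clairvoyant has ratio $O(\ell\sqrt{s/\beta})$, where $s$ is the number of resources and $\ell$ is logarithmic in the spread of transaction lengths. For $\beta=\ell=1$ they ruled out ratio $s^{1/2-\epsilon}$ in polynomial time, unless $\mathsf{NP}\subseteq\mathsf{ZPP}$.

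Both results assume that every conflict aborts one of the transactions involved. Atomicity does not require this. Suppose that $n$ transactions each update $R_1,\dots,R_s$ in that order, one resource per time unit. A conservative schedule takes time $ns$, while starting the transactions one unit apart gives the same outcome in time $n+s-1$.

In their conclusions, Sharma and Busch ask whether less conservative schedulers achieve better competitive ratios. We determine the extent of the possible improvement.

### 1.1 Contributions

We consider a batch of transactions whose steps are known to the scheduler. Every step takes unit time, and a transaction accesses each resource at most once. The scheduler may pause and interleave transactions, provided that the execution is serializable. A workload is *ordered* if all transactions access resources in a common order, as in left-to-right sweeps of an array or top-down traversals of a fixed tree.

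We first keep the benchmark of [14], the optimal conservative schedule. The lower bounds below hold for every fixed rational $b\in[0,1]$ and every $\epsilon>0$, on workloads with $\beta\ge s^{-b}$ and equal lengths. They apply to polynomial-time schedulers and assume $\mathsf P\ne\mathsf{NP}$.

- **An improvement for ordered workloads.** Algorithm Pipelined is deterministic and $O(\min\{(s/\beta)^{1/3},\sqrt s\})$-competitive, for arbitrary transaction lengths (Theorem 1).
- **A matching lower bound.** No serializable scheduler has ratio $O(s^{\min\{(1+b)/3,\,1/2\}-\epsilon})$ on ordered workloads (Theorem 3). This is our main result.
- **Both order and overlap are needed.** Ratio $O(s^{(1+b)/2-\epsilon})$ is impossible for conservative schedulers on ordered workloads. It is also impossible for serializable schedulers once transactions may make two ordered passes (Theorem 2).

The lower bounds for serializable schedulers also cover multiversion memory, when writes are read-modify-write operations.

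We then compare with the optimal *serializable* schedule, for balanced workloads in which every step is an access (Theorem 4). Together, the results give the following thresholds for balanced workloads.

| Access order | Against the conservative optimum | Against the serializable optimum (every step an access) |
|---|---|---|
| common | $s^{1/3}$ | $s^{1/2}$ |
| arbitrary | $s^{1/2}$ | $s$ |

Each entry is attained within a constant factor in polynomial time, and cannot be improved in polynomial time by a factor $s^\epsilon$. The top right lower bound assumes $\mathsf{NP}\not\subseteq\mathsf{ZPP}$. The other three assume $\mathsf P\ne\mathsf{NP}$.

### 1.2 Related Work

Guerraoui, Herlihy and Pochon [9] gave an $O(s^2)$-competitive contention manager, and Attiya et al. [2] improved the analysis to $O(s)$. The square-root bound of [14] recurs in later work on stability [4] and on blockchain sharding. In the latter setting, Adhikari, Busch and Popovic [1] prove hardness $(\min\{k,\sqrt s\})^{1-\epsilon}$ for transactions with $k$ accesses. These lower bounds rely on conflicting transactions being scheduled apart.

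Several systems let conflicting transactions overlap. Examples are dependence-aware transactional memory [13] and runtime pipelining [16], which exploits a common order on tables. Cheng et al. [5] give a greedy heuristic for finding serializable schedules of small makespan. Closest to our model, Baccaert, Vandevoort and Ketsman [3] assign operations to discrete times. They prove that the makespan problem is NP-complete, and they study instance-optimal and worst-case optimal schedules. We know of no earlier approximation threshold in terms of $s$ for such schedules.

Ordered workloads resemble permutation flow shops, and we borrow two ideas from that area. Lemma 2 adapts the random-permutation bound of Nagarajan and Sviridenko [11] to concurrent reads and local steps. Our lower bound uses two opposite orders and a monotone subsequence, as in the example of Potts, Shmoys and Williamson [12]. In a classical permutation flow shop all pairs of jobs constrain each other, whereas here only conflicting pairs do. Mastrolilli and Svensson [10] reduce coloring to flow shops with skipped machines, where no common job order is required.

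Our graph product is a sparse subgraph of a lexicographic power. It places expanders at several scales, an idea from the depth-robust graphs of Erdős, Graham and Szemerédi [6]. The expanders are those of Wigderson and Zuckerman [15].

*Outline of Paper.* Section 2 defines the model. Section 3 presents and analyzes Algorithm Pipelined. Section 4 proves the lower bounds against the conservative optimum. Section 5 treats the serializable optimum, and Section 6 concludes.

## 2 Model and Definitions

There are $s$ resources $R_1,\dots,R_s$ and a workload $\mathcal T$ of $n$ transactions. Each transaction has its own thread and is available from the start.

A transaction $T$ is a fixed sequence of $\tau(T)\ge1$ unit-time *steps*. A step is a read of a resource, a write of a resource, or a local step. A transaction accesses each resource at most once, and a write may be an atomic read-modify-write. The scheduler receives the sequences explicitly, so polynomial time means polynomial in $s$ and the total number of steps.

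Let $\lambda(T)$ be the number of resources that $T$ accesses, and $\lambda_w(T)$ the number that it writes. We call $T$ *writing* if $\lambda_w(T)>0$ and *read-only* otherwise. As in [14], some transaction is writing, and
$$\beta=\min_{T\text{ writing}}\frac{\lambda_w(T)}{\lambda(T)}\in[1/s,1].$$
A workload is *balanced* if $\beta=\Theta(1)$.

**Definition 1 (Ordered Workload).** A workload is *ordered* if every transaction accesses its resources in increasing order of index.

**Definition 2 (Schedules).** A *schedule* assigns a positive integer time to every step, strictly increasing along each transaction. Its *makespan* is the largest time used. A schedule is:

- *conservative* if conflicting transactions occupy disjoint time intervals;
- *serializable* if there is a total order $\prec$ on the transactions such that, whenever $T\prec T'$ access a common resource and at least one of them writes it, the access of $T$ is strictly earlier;
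- *multiversion* if there is a total order for which this holds whenever $T$ writes the resource.

The second notion is conflict serializability. The third also allows a read to use an old version. When writes are read-modify-write operations, it only requires that a value be produced before it is used. Each class is contained in the next, and each is closed under running one schedule after another.

Commits take no time and follow $\prec$. Aborted attempts are not represented, since deleting them does not increase the makespan.

**Definition 3 (Competitive Ratio).** Let $opt(\mathcal T)$ be the minimum makespan of a conservative schedule. A scheduler is *$r$-competitive* on a class of workloads if its makespan on each of them is at most $r\cdot opt(\mathcal T)$.

Define the *load*
$$L=\max\Big\{\max_T\tau(T),\ \max_R\sum_{T\text{ writes }R}\tau(T)\Big\}.$$
The writers of a resource conflict pairwise, so $L\le opt(\mathcal T)$.

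We write $[B]=\{1,\dots,B\}$. For a graph $G$, $\chi(G)$ is the chromatic number and $\alpha(G)$ is the independence number.

## 3 Pipelined Algorithm

The algorithm first runs conservatively for a limited time. A transaction that is blocked throughout this time has many conflicts, so the blocked transactions have small total length. They are then interleaved. Unlike the greedy managers of [14], the algorithm pauses transactions and never aborts them.

> **Algorithm 1: Pipelined**
>
> **Input:** an ordered workload and an integer $\rho\ge1$.
>
> 1. Run all read-only transactions in parallel, to completion.
> 2. In each of the next $\rho L$ time units, scan the unstarted transactions. Start each one that conflicts with no running transaction, including those just started. Started transactions run without pause. Afterwards, wait until they have all finished.
> 3. Run the set $U$ of unstarted transactions according to the schedule of Lemma 2.

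### 3.1 Analysis of Pipelined Algorithm

The first two phases are conservative and take time at most $(\rho+2)L\le3\rho L$. The next lemma does not need the workload to be ordered.

**Lemma 1.** *The total length $W=\sum_{T\in U}\tau(T)$ is at most $L\cdot\min\{s,\ 2s/(\beta\rho)\}$.*

*Proof.* All sums are over writing transactions. Summing the loads of the resources gives $\sum_T\tau(T)\lambda_w(T)\le sL$. Hence $W\le sL$ and $\sum_T\tau(T)\lambda(T)\le sL/\beta$.

Let $D(T)$ be the total length of the writing transactions that conflict with $T$. In each conflicting pair, one transaction accesses a resource that the other writes. Therefore
$$\sum_T\tau(T)D(T)\le2\sum_T\tau(T)\,\lambda(T)\,L\le\frac{2sL^2}{\beta}.$$
If $T\in U$, then a transaction conflicting with $T$ executed a step in each of the $\rho L$ time units, so $D(T)\ge\rho L$. Thus $W\rho L\le2sL^2/\beta$. ∎

**Lemma 2 (Adapted from Nagarajan and Sviridenko [11]).** *Consider an ordered set of transactions with $W\ge1$ steps in total. Suppose that every transaction has at most $\Lambda$ steps and every resource has at most $\Lambda$ writers. Then a serializable schedule of makespan at most $21\Lambda\lceil\sqrt{W/\Lambda}\,\rceil$ can be computed in deterministic polynomial time.*

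*Proof.* Let $Q=\lceil\sqrt{W/\Lambda}\,\rceil$, so that $W\le Q^2\Lambda$.

*Columns.* The accesses to each resource form one column, and these columns are arranged by index. Give each local step a column of its own. Insert it immediately after the column of the preceding step of its transaction, or at the far left if there is none. Every transaction now moves strictly to the right.

*The schedule of an order.* Given a total order $\prec$ on the transactions, form an acyclic digraph on the steps. Draw an arc from each step to the next step of its transaction. Also draw an arc, directed according to $\prec$, between any two accesses to the same resource that are not both reads.

Execute each step at the time equal to the number of steps on a longest path ending in it. This schedule is serializable, and its makespan is the number of steps on a longest path. Along a path, neither the column nor the position in $\prec$ decreases.

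*Charged steps.* Call a column *heavy* if it has more than $Q\Lambda$ steps. There are fewer than $Q$ heavy columns. Call a step *charged* unless it is a read in a heavy column.

The steps of a path within one column are consecutive on the path, and no two successive ones are both reads. So in each column the path has at most one more read than writes. A path with $X$ charged steps therefore has at most $2X+Q$ steps.

*Staircases.* Every column has at most $Q\Lambda$ charged steps. Group the columns from left to right into *bands*, closing a band once it has at least $Q\Lambda$ charged steps. After adding empty bands if necessary, there are $Q+1$ bands, each with at most $2Q\Lambda$ charged steps.

We will assign each transaction $T$ to a *row* $i_T\in[Q]$, and let $\prec$ sort by row with ties broken arbitrarily. Each step then lies in a cell (row, band). A *staircase* is a sequence of cells from $(1,1)$ to $(Q,Q+1)$ in which each move increases one coordinate by one. There are at most $4^Q$ staircases, each has $2Q$ cells, and every path lies in one of them. It suffices to choose rows so that each staircase contains at most $10Q\Lambda$ charged steps.

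*Choosing the rows.* For a staircase $\pi$, let $\Lambda\cdot x(T,i,\pi)$ be the number of charged steps of $T$ that would lie in $\pi$ if $i_T=i$. Then $0\le x(T,i,\pi)\le1$. Let $\mu(T,\pi)$ be the average of $x(T,i,\pi)$ over $i\in[Q]$. Summing over the cells of $\pi$ gives
$$\sum_T\mu(T,\pi)\le\frac{2Q\cdot2Q\Lambda}{Q\Lambda}=4Q.$$
Assign the transactions one at a time, using the potential
$$\Phi=\sum_\pi\ \prod_{T\text{ assigned}}2^{x(T,i_T,\pi)}\prod_{T\text{ unassigned}}e^{\mu(T,\pi)}.$$
Initially $\Phi\le(4e^4)^Q$. Since $2^x\le1+x$ on $[0,1]$, the average of $2^{x(T,i,\pi)}$ over $i$ is at most $e^{\mu(T,\pi)}$. Hence some row for the next transaction does not increase $\Phi$.

Each term of $\Phi$ is a product of positive weights of the cells of $\pi$. Dynamic programming over the grid therefore evaluates $\Phi$ within relative error $1/(3n)$ in polynomial time. Choosing the row with the smallest computed value increases $\Phi$ by a factor of at most $1+1/n$.

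At the end $\Phi\le e(4e^4)^Q<2^{10Q}$. Thus every staircase contains fewer than $10Q\Lambda$ charged steps. ∎

**Theorem 1 (Competitive Ratio of Pipelined).** *Let $\rho=\lceil\min\{(s/\beta)^{1/3},\sqrt s\}\rceil$. On every ordered workload, Pipelined computes in deterministic polynomial time a serializable schedule of makespan at most $45\rho L$. In particular, it is $45\rho$-competitive.*

*Proof.* Either $s/\beta\le\rho^3$ or $s\le\rho^2$. In both cases Lemma 1 gives $W\le2\rho^2L$. By Lemma 2 with $\Lambda=L$, the third phase takes time at most $42\rho L$. ∎

**Corollary 1 (Balanced Workload).** *Pipelined is $O(s^{1/3})$-competitive on ordered balanced workloads.*

Lemma 1 also gives the bound of [14] without the factor $\ell$.

**Proposition 1.** *For every workload, a conservative schedule of makespan at most $5\lceil\sqrt{s/\beta}\,\rceil L$ can be computed in polynomial time.*

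*Proof.* Run the first two phases with $\rho=\lceil\sqrt{s/\beta}\,\rceil$. Then run the transactions of $U$ one after another, in time $W\le2\rho L$. ∎

## 4 Hardness of Less Conservative Scheduling

We use two known results. The first is the gap form of the coloring hardness of Feige and Kilian [8], as derandomized by Zuckerman [17].

**Fact 1.** *For every $\eta>0$, it is NP-hard to distinguish graphs $G$ on vertex set $[B]$ with $\chi(G)\le B^\eta$ (yes-instances) from those with $\alpha(G)\le B^\eta$ (no-instances).*

**Fact 2 (Wigderson and Zuckerman [15]).** *For each fixed $0<\delta<1$, one can construct in time polynomial in $M$ a graph on $M$ vertices, of maximum degree $M^{1-\delta+o(1)}$, in which any two disjoint sets of at least $M^\delta$ vertices are joined by an edge.*

Throughout, $B$ is sufficiently large in terms of the fixed constants.

### 4.1 From Digraphs to Transactions

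Let $F$ be a loopless digraph with in-degrees and out-degrees at most $K$. We give each node $v$ a *program* $P_v$, consisting of an *entry*, a *body* and an *exit*. The body has exactly $K$ steps, and the other two parts have at most $K$ steps each. Within each part, resources are accessed in increasing order of index. There are two versions.

- *Write-only version.* Each arc has one resource, and each node has $K$ private resources. The entry writes the resources of the arcs entering $v$. The body writes the private resources of $v$. The exit writes the resources of the arcs leaving $v$.
- *Version $w$, for $1\le w\le K$.* Each node owns $w$ resources. The entry reads the first resource of every in-neighbor of $v$. The body consists of local steps. The exit writes the $w$ resources of $v$.

**Lemma 3.** *Both versions have the following properties.*

1. *For $u\ne v$, the programs $P_u$ and $P_v$ conflict exactly when an arc joins $u$ and $v$.*
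2. *Let $u\to v$ be an arc, let $T$ contain $P_u$, and let $T'$ contain $P_v$. In a multiversion schedule with $T\prec T'$, transaction $T$ finishes the body of $P_u$ before $T'$ begins the body of $P_v$.*
3. *If $F$ is acyclic, the resources can be numbered so that all programs are ordered.*

*Proof.* Part 1 follows from the definitions. For part 2, the exit of $P_u$ writes a resource that the entry of $P_v$ accesses. For part 3, go through the nodes in topological order. In the write-only version, list the private resources of each node and then the resources of its leaving arcs. In version $w$, list the resources that the node owns. ∎

Now let $d\in\{1,2\}$. Let $F_1,\dots,F_d$ be such digraphs on a common set of at most $K^d$ nodes, with disjoint sets of resources. Their *workload* has one transaction $T_v$ for each node $v$. It executes the programs of $v$ in $F_1,\dots,F_d$ in turn, and is padded with local steps to length exactly $3dK$.

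**Lemma 4.** *For each fixed rational $b\in[0,1/d]$, this workload can be realized in a system with $s=\Theta(K^{(d+1)/(1+b)})$ resources and $\beta\ge s^{-b}$.*

*Proof.* We may add unused resources. For $b=0$, take the write-only version and $s=2dK^{d+1}$. Then $\beta=1$.

For $b>0$, put $c=(1-db)/(1+b)\in[0,1)$. Then
$$d+c=\frac{d+1}{1+b},\qquad b(d+c)=1-c.$$
Take version $w=\lceil K^c\rceil$ and $s=\lceil2^{1/b}K^{d+c}\rceil$. The programs use at most $2dK^{d+c}\le s$ resources, since $2d=2^d\le2^{1/b}$. Each transaction has $dw$ writes and at most $dK$ reads. Hence
$$\beta\ge\frac{w}{w+K}\ge\frac{K^{c-1}}2\ge s^{-b}.\qquad∎$$

### 4.2 Where the Square Root Remains

**Theorem 2.** *Fix a rational $b\in[0,1]$ and $\epsilon>0$, and consider workloads with $\beta\ge s^{-b}$ and equal lengths. Unless $\mathsf P=\mathsf{NP}$, ratio $O(s^{(1+b)/2-\epsilon})$ is not achieved in polynomial time:*

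1. *by a multiversion scheduler, even if the accesses of each transaction form at most two increasing runs;*
2. *by a conservative scheduler, even on ordered workloads.*

*Proof.* Take $G$ from Fact 1. Let $F_1$ have two opposite arcs for each edge of $G$, and apply Lemma 4 with $d=1$ and $K=B$. Thus $B=\Theta(s^{(1+b)/2})$. Number the private resources, if any, first. Then the entry is one increasing run, and the body and exit together are another.

For a yes-instance, running the color classes one after another gives $opt\le3B^{1+\eta}$.

For a no-instance, Lemma 3 shows that adjacent vertices execute their bodies at disjoint times, whichever of them is first in $\prec$. So at most $B^\eta$ of the $B^2$ body steps occur in any time unit. Every multiversion schedule therefore has makespan at least $B^{2-\eta}$.

The gap is $B^{1-2\eta}/3$. For small enough $\eta$, a scheduler as in part 1 would distinguish the two cases.

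For part 2, sort the accesses of every transaction. Lengths and conflicts are unchanged, so the optimal conservative makespan is unchanged and the same gap holds. ∎

### 4.3 The Cube-Root Lower Bound

On an ordered workload, Lemma 2 with $\Lambda=L$ gives ratio $O(\sqrt n)$. To force ratio $H$, we therefore need about $H^2$ transactions. A dense conflict graph with one resource per edge, as in the reduction of [14], would use $H^4$ resources. We reduce the degree to about $H$, while keeping a long path inside *every* set of $H$ vertices.

**Lemma 5 (Sparse Product).** *Fix an integer $t\ge2$. Given a graph $G$ on $[B]$, put $H=B^t$. One can construct in polynomial time a graph $\Gamma$ on the $H^2$ strings of $[B]^{2t}$, ordered lexicographically, such that:*

1. *the maximum degree of $\Gamma$ is at most $B^{t+3}$;*
2. *$\chi(\Gamma)\le\chi(G)^{2t}$;*
3. *every set $S$ of $H$ vertices contains an increasing path of $\Gamma$ with at least $H/(2\alpha(G)^{2t})$ vertices.*

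*Proof.* For $1\le j\le2t$, a *block of level $j$* is the set $X_z$ of strings with a given prefix $z$ of length $j$. There are $B^j$ such blocks, each of size $M_j=B^{2t-j}$. Put
$$\theta_j=B^{\max\{0,\,t-j-1\}}.$$

We first build a bipartite graph $E_j$ on two copies of $[M_j]$ in which any $\theta_j$ left vertices and any $\theta_j$ right vertices span an edge. For $j\ge t-1$, take the complete bipartite graph. For $j\le t-2$, take the graph of Fact 2 with $M=M_j$ and $\delta=(t-j-1)/(2t-j)$. Join left $x$ to right $y$ if they are equal or adjacent in that graph. Equality handles sets that intersect, and Fact 2 handles disjoint sets. In both cases $E_j$ has maximum degree at most $B^{t+1+o(1)}$.

For each level $j$, each prefix $z$ of length $j-1$, and each edge $aa'$ of $G$, place a copy of $E_j$ between $X_{za}$ and $X_{za'}$. The union of these copies is $\Gamma$.

*Part 1.* A vertex lies in at most $B$ copies per level. Its degree is at most $2tB^{t+2+o(1)}\le B^{t+3}$.

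*Part 2.* Fix an optimal coloring of $G$, and color each string by the sequence of colors of its symbols. The ends of an edge of $\Gamma$ have adjacent symbols in some coordinate, so their colors differ.

*Part 3.* For $v\in S$, let $f(v)$ be the number of vertices on a longest increasing path in $\Gamma[S]$ that ends at $v$. Then
$$f(u)<f(u')\quad\text{for every edge }uu'\text{ of }\Gamma[S]\text{ with }u<u'.\tag{1}$$
Call $v\in S$ *central* if, for every $j$, the level-$j$ block of $v$ contains

- at least $\theta_j$ vertices $u\in S$ with $f(u)\ge f(v)$, and
- at least $\theta_j$ vertices $u\in S$ with $f(u)\le f(v)$.

Here $u=v$ is allowed.

In a given block, at most $\theta_j-1$ vertices violate the first condition. Indeed, the violator with the smallest value of $f$ counts all the violators. The same bound holds for the second condition. So the number of noncentral vertices is at most
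$$\sum_{j=1}^{2t}2(\theta_j-1)B^j\le4tB^{t-1}\le H/2.$$

Fix a value $y$, and let $Z$ be the set of central vertices with $f(v)=y$. Suppose that $Z$ meets two level-$j$ blocks $X_{za}$ and $X_{za'}$, where $a<a'$. By centrality, $X_{za}$ contains $\theta_j$ vertices of $S$ with value at least $y$, and $X_{za'}$ contains $\theta_j$ vertices of $S$ with value at most $y$. If $aa'$ were an edge of $G$, the copy of $E_j$ would join these two sets, contradicting (1).

Consequently, for each prefix $z$, the symbols that follow $z$ in members of $Z$ form an independent set of $G$. Applying this at all $2t$ coordinates gives $|Z|\le\alpha(G)^{2t}$.

There are at least $H/2$ central vertices, so $f$ takes at least $H/(2\alpha(G)^{2t})$ distinct positive integer values. Its maximum is at least this large. ∎

**Theorem 3 (Approximation Hardness for Ordered Workloads).** *Fix a rational $b\in[0,1]$ and $\epsilon>0$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time multiversion scheduler is*
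$$O\big(s^{\min\{(1+b)/3,\ 1/2\}-\epsilon}\big)\text{-competitive}$$
*on ordered workloads with $\beta\ge s^{-b}$ and equal lengths. In particular, this rules out ratio $O(s^{1/3-\epsilon})$ for $\beta=1$.*

*Proof.* We may assume $b\le1/2$, since the workloads for $b=1/2$ are admissible for every larger $b$.

Fix a large integer $t$, and take $G$ from Fact 1 with $\eta=1/(4t)$. Construct $\Gamma$ by Lemma 5, and put $K=B^{t+3}$. Let $F_1$ orient every edge of $\Gamma$ from the smaller string to the larger, and let $F_2$ be the opposite orientation. There are $H^2\le K^2$ nodes, so Lemma 4 applies with $d=2$. It gives a workload with lengths $6K$, with $\beta\ge s^{-b}$, and with
$$s^{(1+b)/3}=\Theta(B^{t+3}).\tag{2}$$
Both digraphs are acyclic. Number the resources of each as in Lemma 3, with those of $F_1$ first. The workload is then ordered.

*Yes-instances.* The conflict graph is $\Gamma$, and $\chi(\Gamma)\le B^{2t\eta}=\sqrt B$. Running the color classes one after another gives
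$$opt\le6K\sqrt B.$$

*No-instances.* Consider any multiversion schedule, with order $\prec$. By the Erdős–Szekeres theorem [7], a sequence of $H^2$ distinct numbers has a monotone subsequence of length $H$. So there is a set $S$ of $H$ vertices on which $\prec$ agrees with the lexicographic order or with its reverse.

By Lemma 5, $S$ contains an increasing path with at least $H/(2\sqrt B)$ vertices. Read in the order $\prec$, it is a directed path of $F_1$ in the first case and of $F_2$ in the second. By Lemma 3, the corresponding bodies execute one after another. The makespan is therefore at least
$$\frac{KH}{2\sqrt B}.$$

The ratio of the two bounds is $B^{t-1}/12$. By (2), this is
$$\Omega\Big(s^{\frac{1+b}{3}\cdot\frac{t-1}{t+3}}\Big).$$
Choose $t$ so that the exponent exceeds $(1+b)/3-\epsilon$. The makespan returned by a scheduler with the stated ratio would then distinguish yes-instances from no-instances. ∎

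The construction also limits schedulers with unbounded running time, when they are compared with the load.

**Corollary 2.** *For every rational $b\in[0,1/2]$ and every $\epsilon>0$, there are ordered workloads with arbitrarily large $s$ and with $\beta\ge s^{-b}$ on which every multiversion schedule has makespan at least $s^{(1+b)/3-\epsilon}L$.*

*Proof.* In the preceding construction, let $G$ be complete, so that $\alpha(G)=1$. Every multiversion schedule takes time at least $KH/2$. Each resource has at most two writers, so $L\le12K$. Now use (2) with $t$ large. ∎

## 5 Comparison with the Serializable Optimum

We now give the optimum the same freedom as the scheduler. Let $opt^*(\mathcal T)$ be the minimum makespan of a serializable schedule. In this section transactions have no local steps.

**Theorem 4.** *For balanced workloads without local steps, serializable schedules with the following ratios to $opt^*$ can be computed in polynomial time:*

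1. *$O(s)$ for arbitrary access orders;*
2. *$O(\sqrt s)$ for ordered workloads.*

*For every $\epsilon>0$, even when $\beta=1$, no polynomial-time multiversion scheduler achieves $O(s^{1-\epsilon})$ in case 1 unless $\mathsf P=\mathsf{NP}$, or $O(s^{1/2-\epsilon})$ in case 2 unless $\mathsf{NP}\subseteq\mathsf{ZPP}$.*

*Proof of the upper bounds.* Let $\Lambda$ be the larger of the maximum transaction length and the maximum number of writers of a resource. Then $\Lambda\le opt^*$.

Run the read-only transactions first, in time at most $\Lambda$. The other transactions have at most $s\Lambda$ writes, and hence at most $s\Lambda/\beta$ steps. Run them serially in case 1, and apply Lemma 2 in case 2. ∎

The lower bounds are proved in Appendix A.

## 6 Conclusions

For known transactions with unit steps and at most one access per resource, the question of Sharma and Busch has an answer that depends on the access order. Assume $\mathsf P\ne\mathsf{NP}$. With a common order, less conservative scheduling lowers the best polynomial-time exponent for balanced workloads from $1/2$ to exactly $1/3$. With two ordered passes, the exponent returns to $1/2$.

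Our upper and lower bounds differ by a factor $s^\epsilon$, and we have not determined the lower-order terms. Algorithm Pipelined also needs all step sequences in advance. It remains open whether a contention manager that discovers accesses during execution can approach the ratio $s^{1/3}$ on ordered balanced workloads.

## References

1. R. Adhikari, C. Busch, M. Popovic. On the efficiency of dynamic transaction scheduling in blockchain sharding. arXiv:2508.07472, 2025.
2. H. Attiya, L. Epstein, H. Shachnai, T. Tamir. Transactional contention management as a non-clairvoyant scheduling problem. *Algorithmica* 57, 2010.
3. T. Baccaert, B. Vandevoort, B. Ketsman. Bounding the makespan of transaction schedules. *ICDT*, 2026.
4. C. Busch, B. Chlebus, D. Kowalski, P. Poudel. Stable scheduling in transactional memory. arXiv:2208.07359, 2022.
5. A. Cheng, A. Kabcenell, J. Chan, X. Shi, P. Bailis, N. Crooks, I. Stoica. Towards optimal transaction scheduling. *PVLDB* 17, 2024.
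6. P. Erdős, R. Graham, E. Szemerédi. On sparse graphs with dense long paths. *Computers and Mathematics with Applications* 1, 1975.
7. P. Erdős, G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica* 2, 1935.
8. U. Feige, J. Kilian. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences* 57, 1998.
9. R. Guerraoui, M. Herlihy, B. Pochon. Toward a theory of transactional contention managers. *PODC*, 2005.
10. M. Mastrolilli, O. Svensson. Hardness of approximating flow and job shop scheduling problems. *Journal of the ACM* 58, 2011.
11. V. Nagarajan, M. Sviridenko. Tight bounds for permutation flow shop scheduling. *Mathematics of Operations Research* 34, 2009.
12. C. Potts, D. Shmoys, D. Williamson. Permutation vs. non-permutation flow shop schedules. *Operations Research Letters* 10, 1991.
13. H. Ramadan, I. Roy, M. Herlihy, E. Witchel. Committing conflicting transactions in an STM. *PPoPP*, 2009.
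14. G. Sharma, C. Busch. A competitive analysis for balanced transactional memory workloads. arXiv:1009.0056, 2010.
15. A. Wigderson, D. Zuckerman. Expanders that beat the eigenvalue bound: explicit construction and applications. *Combinatorica* 19, 1999.
16. C. Xie et al. High-performance ACID via modular concurrency control. *SOSP*, 2015.
17. D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3, 2007.

## Appendix A. Proofs of Section 5

Both reductions take $G$ from Fact 1 and use the write-only programs of Section 4.1 with $K=B$, without padding.

Both also use the following observation. Suppose that at most $g$ transactions execute the same sequence of at most $h$ steps. Starting them one time unit apart, in the order $\prec$, respects $\prec$ and takes time at most $g+h$. We call this *staggering*.

**Lower bound in case 1.** Let $F$ have two opposite arcs for each edge of $G$. Take two copies $P_v$ and $P'_v$ of its programs, on disjoint resources. For each $(u,v)\in[B]^2$, the transaction $T_{uv}$ has five parts, in this order:

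- the entry of $P_u$;
- the entry of $P'_v$;
- the body of $P_u$;
- the exit of $P_u$;
- the exit of $P'_v$.

Then $s=\Theta(B^2)$ and $\beta=1$.

For a yes-instance, classify $T_{uv}$ by the colors of $u$ and $v$. Run the at most $B^{2\eta}$ classes one after another. Within a class, fix an order $\prec$ and run the five parts one after another. All accesses of the class to a given resource belong to the same part of the same program, which at most $B$ transactions execute. Staggering therefore completes each part in time at most $2B$. Hence $opt^*\le10B^{1+2\eta}$.

For a no-instance, suppose that $uu'$ or $vv'$ is an edge of $G$. Each of $T_{uv}$ and $T_{u'v'}$ writes, after its body, a resource that the other accesses before its body. So their bodies execute at disjoint times in every multiversion schedule.

It follows that the pairs $(u,v)$ executing a body step at a given time project to an independent set in each coordinate. There are at most $B^{2\eta}$ such pairs, so the makespan is at least $B^{3-2\eta}$.

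The gap is $B^{2-4\eta}/10=\Omega(s^{1-2\eta})$. Take $\eta<\epsilon/2$. ∎

**Lower bound in case 2.** Fix an integer $m>\max\{5,3/\epsilon\}$ and put $\eta=1/m^2$. Let $F$ orient each edge of $G$ from the smaller vertex to the larger. Take $m$ copies $P^1_v,\dots,P^m_v$ of its programs on disjoint resources, numbered copy by copy as in Lemma 3.

Create $B^2$ transactions. Each independently draws $m$ independent uniform labels $v_1,\dots,v_m\in[B]$ and executes $P^1_{v_1},\dots,P^m_{v_m}$. The workload is ordered, with $s=\Theta(B^2)$ and $\beta=1$.

The following two events have probability $1-o(1)$.

- **(i)** In every coordinate, each label is drawn by at most $2B$ transactions.
- **(ii)** Every set of $B$ transactions has more than $B^{1-3/m}$ distinct labels in some coordinate.

By the Chernoff bound, (i) fails with probability at most $mBe^{-B/3}$. For (ii), take a union bound over the set of transactions and over a set of at most $B^{1-3/m}$ labels in each coordinate. The failure probability is at most
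$$B^{2B}\big(2^BB^{-3B/m}\big)^m=(2^m/B)^B.$$

Suppose that $G$ is a yes-instance and (i) holds. Classify the transactions by the colors of their $m$ labels, giving at most $B^{1/m}$ classes. Run the classes one after another. Within a class, fix an order $\prec$ and run the $m$ copies one after another. In each copy, different labels occurring in the class use disjoint resources. Staggering the transactions with equal labels takes time at most $2B+3B$. Hence
$$opt^*\le5mB^{1+1/m}.$$

Suppose that $G$ is a no-instance and (ii) holds. Given a multiversion schedule, cut its order $\prec$ into $B$ consecutive groups of $B$ transactions. Some coordinate $i$ witnesses (ii) for at least $B/m$ groups.

Mark $(a,v)\in[B]^2$ if group $a$ contains a transaction whose $i$th label is $v$. There are at least $B^{2-3/m}/m$ marks. So one of the $2B-1$ diagonals on which $v-a$ is constant has $p\ge B^{1-3/m}/(2m)$ marks.

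Choose one transaction for each of these marks. Their $i$th labels increase strictly along $\prec$. By Lemma 3, those with adjacent labels execute their $i$th bodies at disjoint times. Thus at most $B^\eta$ of these $pB$ body steps occur in one time unit, and the makespan is at least
$$\frac{B^{2-3/m-\eta}}{2m}.\tag{3}$$

The gap is at least $B^{1-5/m}/(10m^2)$, which grows faster than $s^{1/2-\epsilon}$. Given a scheduler of ratio $O(s^{1/2-\epsilon})$, reject $G$ exactly when (i) holds and the returned makespan is at least (3). This polynomial-time test never rejects a yes-instance, and it rejects a no-instance with probability $1-o(1)$. Hence $\mathsf{NP}\subseteq\mathsf{coRP}$, which implies $\mathsf{NP}=\mathsf{ZPP}$. ∎
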